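# A short proof that convergent DOAOC iterations converge superlinearly

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ agents, each exchanging messages only with its neighbors, wish to solve

$$\min_{y\in\mathbb R^p}\ \sum_{i=1}^n f_i(y),\tag{1}$$

where $f_i$ is known to agent $i$ alone. Xu et al. [1] treat a penalized form of (1) with a distributed algorithm based on optimal control (DOAOC), adapted from the centralized method of [2]. Their main theorem concerns $C^2$ strongly convex objectives with bounded Hessians and step sizes below an explicit threshold. It states that the iterates, if they converge, converge superlinearly to the minimizer of the penalized problem.

The argument in the preprint [3] of that work writes the $k$th update map in closed form using the inverse Hessian, differentiates it at the minimizer, and replaces it by its linearization. A related method is analyzed in the same way in [4], with the remainder retained. However, the map changes with $k$, so a complete proof along these lines needs a remainder estimate that is uniform in $k$. It must also show that the limit is the minimizer. (We compare with [3], and have not consulted the online appendices of [1].)

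A second route is classical. Newton methods with an inner linear iteration are studied in [5, 6], and Dembo, Eisenstat and Steihaug [7] characterized superlinear convergence to a root by the residual of the Newton equation. Li et al. [8] point out that the centralized optimal control direction is a truncated Richardson iteration for that equation. They obtain local rates when the Hessian is locally Lipschitz.

This note takes the idea of following the residual from [7] and reduces the proof to one inequality. Its contributions are as follows. (i) We prove Theorem 1 of [1] under exactly its hypotheses. The inequality is used twice, first to identify the limit and then to obtain the rate. The proof needs no matrix inverse, series, derivative of the update map or quoted convergence theorem. (ii) The same recursion gives the linear bound of [1] for the variant DOAOC-K with small step sizes, without assuming Lipschitz Hessians. (iii) An example shows that the convergence hypothesis of the main theorem cannot be deleted. Neither (ii) nor (iii) is needed for (i).

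**Penalty formulation.** Let $W=(w_{ij})$ be the weight matrix of the network, which is symmetric, nonnegative and doubly stochastic. Put $Z=W\otimes I_p$ and fix $\lambda>0$. For $x=(x^1,\dots,x^n)\in\mathbb R^{np}$, the penalized problem is

$$\min_x\ F(x)\triangleq\sum_{i=1}^n f_i(x^i)+\frac1{2\lambda}x^\top(I-Z)x.\tag{2}$$

**Assumption 1.** Each $f_i$ is of class $C^2$, and there are constants $0<m\le M<\infty$ with $mI\preceq\nabla^2f_i(y)\preceq MI$ for all $i$ and $y$.

We use the Euclidean norm and its induced matrix norm. Set $w_{\min}=\min_i w_{ii}$ and $a=M+2(1-w_{\min})/\lambda$. Since

$$0\le x^\top(I-Z)x=\sum_{i<j}w_{ij}\|x^i-x^j\|^2\le2\sum_i(1-w_{ii})\|x^i\|^2,$$

Assumption 1 gives the standard bounds (cf. [9])

$$mI\preceq\nabla^2F(x)\preceq aI.\tag{3}$$

In particular, $F$ is strongly convex, and its minimizer $x_*$ is the only zero of $\nabla F$.

**Superlinear convergence via the residual.** Write $G_k=\nabla F(x_k)$ and $H_k=\nabla^2F(x_k)$. Iteration $k$ of the DOAOC starts from $\hat g_{-1}=0$ and computes

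$$\hat g_t=\hat g_{t-1}+\eta\,(G_k-H_k\hat g_{t-1}),\quad t=0,\dots,k,\qquad x_{k+1}=x_k-\hat g_k.\tag{4}$$

These are equations (5) and (6) of [1] with the terms regrouped.

**Theorem 1** ([1, Theorem 1]). *Let Assumption 1 hold and let $0<\eta<2/a$. If the sequence $\{x_k\}$ defined by (4) converges, then its limit is $x_*$ and*

$$\|x_{k+1}-x_*\|=o(\|x_k-x_*\|).$$

*Proof.* By (4), each inner step multiplies the residual by the same matrix:

$$G_k-H_k\hat g_t=(I-\eta H_k)(G_k-H_k\hat g_{t-1}).\tag{5}$$

By (3), this symmetric matrix has norm at most $q=\max\{|1-\eta m|,|1-\eta a|\}<1$. The residual starts at $G_k$, so after the $k+1$ inner steps

$$\|G_k+H_k(x_{k+1}-x_k)\|\le q^{k+1}\|G_k\|.\tag{6}$$

Let $k\to\infty$ in (6). Since $G_k$ and $H_k$ converge and $x_{k+1}-x_k\to0$, we get $\nabla F(\lim x_k)=0$. Hence $e_k\triangleq x_k-x_*\to0$.

Differentiability of $\nabla F$ at $x_*$ gives $G_k=\nabla^2F(x_*)e_k+o(\|e_k\|)$. As $H_k\to\nabla^2F(x_*)$, we may write $G_k=H_ke_k+r_k$ with $\|r_k\|=o(\|e_k\|)$. Now (6) reads

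$$\|H_ke_{k+1}+r_k\|\le q^{k+1}\|H_ke_k+r_k\|,$$

and (3) and the triangle inequality yield

$$m\|e_{k+1}\|\le\|H_ke_{k+1}\|\le aq^{k+1}\|e_k\|+2\|r_k\|=o(\|e_k\|).\qquad\square$$

The two terms in the last bound are the two sources of error. The first comes from stopping the inner loop after $k+1$ steps. The second comes from linearizing the gradient, and vanishes when $F$ is quadratic. Finite termination needs no separate treatment, because $e_k=0$ gives $r_k=0$ and $e_{k+1}=0$.

**Remark 1.** In the language of [7], inequality (6) says that the DOAOC is an inexact Newton method with forcing terms $q^{k+1}$. The end of the proof is a direct form, for this setting, of the sufficiency part of the criterion in [7]. The general theory controls the inverse Jacobian near a root and uses a two-sided comparison of $\|\nabla F(x)\|$ with $\|x-x_*\|$. Here one substitution in (6), together with (3), does the work of both steps. The question of uniformity in $k$ does not arise, because the only function expanded is the fixed function $\nabla F$.

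**The variant DOAOC-K and its linear rate.** For a fixed integer $K\ge1$, the DOAOC-K runs the inner recursion in (4) for $t=0,\dots,K-1$ and sets $x_{k+1}=x_k-\hat g_{K-1}$.

**Theorem 2.** *Let Assumption 1 hold and let $0<\eta\le1/(aK^2)$. Then $\epsilon=2m\eta-ma\eta^2K^2$ lies in $(0,1]$, and for every $x_0$ the DOAOC-K iterates satisfy*

$$F(x_k)-F(x_*)\le(1-\epsilon)^k\big(F(x_0)-F(x_*)\big).\tag{7}$$

Appendix A contains the proof. Theorem 2 of [1] requires, among other conditions, $\eta<m/(a^2K^2)$, and its constant satisfies $\bar\epsilon\le2m^2\eta/a-ma\eta^2K^2$. Since $m\le a$, those step sizes are covered here and $\bar\epsilon\le\epsilon$. Thus (7) implies the bound (9) of [1].

**A nonconvergent example.** Take $n=2$, $p=1$, $w_{ij}=1/2$, $\lambda=2$ and $f_1=f_2=\varphi$. Here $\varphi$ is even, and $\varphi''$ equals $11$ on $[0,4/5]$, equals $1$ on $[1,\infty)$, and interpolates linearly in between. Assumption 1 holds with $m=1$ and $M=11$, so $a=23/2$ and $\eta=1/6$ satisfies $\eta<2/a$. Nevertheless, the DOAOC started at $x_0=(3,3)$ does not converge, as Appendix B shows.

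**Conclusion.** Under Assumption 1 and for $0<\eta<2/a$, the residual bound (6) shows both that a convergent DOAOC sequence tends to $x_*$ and that it does so superlinearly. Convergence itself can fail in this range of step sizes. For $\eta\le1/(aK^2)$, the DOAOC-K converges linearly from every starting point under Assumption 1 alone.

**Appendix A. Proof of Theorem 2.** We have $0<m\eta\le\epsilon\le m(2\eta-a\eta^2)\le m/a\le1$. By (4) and (5),

$$\hat g_{K-1}=\eta\sum_{t=0}^{K-1}(I-\eta H_k)^tG_k.$$

Since $0\preceq I-\eta H_k\preceq I$, it follows that $G_k^\top\hat g_{K-1}\ge\eta\|G_k\|^2$ and $\|\hat g_{K-1}\|\le\eta K\|G_k\|$. Taylor's formula and the upper bound in (3) then give

$$F(x_{k+1})\le F(x_k)-\Big(\eta-\frac a2\eta^2K^2\Big)\|G_k\|^2=F(x_k)-\frac{\epsilon}{2m}\|G_k\|^2.$$

With $e_k=x_k-x_*$, the lower bound in (3) gives

$$F(x_k)-F(x_*)\le G_k^\top e_k-\frac m2\|e_k\|^2\le\frac1{2m}\|G_k\|^2.$$

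Therefore $F(x_{k+1})-F(x_*)\le(1-\epsilon)(F(x_k)-F(x_*))$, and (7) follows by induction. $\square$

**Appendix B. Verification of the example.** By symmetry $x_k=(y_k,y_k)$, and the penalty term contributes nothing to (4). For $|y|\ge1$ we have $\varphi''(y)=1$ and $\varphi'(y)=y+9\operatorname{sgn}y$. Hence, whenever $|y_k|\ge1$, (5) gives

$$y_{k+1}=y_k-b_k(y_k+9\operatorname{sgn}y_k),\qquad b_k=1-(5/6)^{k+1}.$$

Thus $y_0=3$, $y_1=1$ and $y_2=-37/18$. For $k\ge2$ we have $b_k>1/3$, and in particular $1\le|y_2|\le9b_2$.

Suppose that $k\ge2$ and $1\le|y_k|\le9b_k$. Then

$$-y_{k+1}\operatorname{sgn}y_k=9b_k-(1-b_k)|y_k|\in[9b_k^2,\,9b_k]\subset[1,\,9b_{k+1}].$$

By induction, $|y_k|\ge1$ and the signs alternate for all $k\ge2$. So $\{x_k\}$ does not converge. $\square$
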